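# PONTRYAGIN'S PRINCIPLE FOR STATE-CONSTRAINED ELLIPTIC EQUATIONS AND VARIATIONAL INEQUALITIES: THE ADJOINT POTENTIAL, NONMONOTONE TERMS AND BOUNDARY CONTACT

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove Pontryagin's principle for pointwise state-constrained control problems governed by $Ay+\beta(y)\ni f(x,y,u)$. Here $A$ is elliptic with Lipschitz coefficients, $\beta$ is any maximal monotone graph with $0$ in its domain, and $f$ is $C^1$, but not necessarily monotone, in $y$. The derivative of $\beta$ enters the adjoint equation as a nonnegative measure, which we compute explicitly off the critical set of the optimal state. The nonqualified principle needs no stability. The qualified principle holds if the optimal cost is Lipschitz stable along one sequence of perturbations, unless the homogeneous optimality system has a nonzero solution. For $\beta=0$ and $g_y\ne0$ on the active set of the constraint $g(x,y)\le\delta$, we obtain a nondegenerate principle even if that set meets the Dirichlet boundary. This last result assumes a connected domain and either symmetric coefficients and $n\ge3$, or a $C^{1,1}$ boundary and data in $L^s$, $s>n$.

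**Key words.** Pontryagin's principle, state constraints, variational inequalities, capacitary measures, Martin boundary

**AMS subject classifications.** 49K20, 35J61, 35J87

## 1. Introduction

Bonnans and Casas [4] proved Pontryagin's principle for the equation $Ay=f(x,y,u)$, with $f_y\le0$, under the constraint $g(x,y(x))\le\delta$. Their nonqualified, or weak, principle assumes that the optimal cost is right continuous in $\delta$. Their qualified, or strong, principle assumes a one-sided Lipschitz estimate. Diffuse perturbations give the weak principle without stability; see Yong [28], Casas [8] and Casas and Yong [9]. Classes of nonmonotone equations were studied by Bonnans and Casas [3], Wang and Wang [27] and Gao and Pavel [17]. Recently Vexler [26] obtained qualified conditions for nonmonotone equations with an additive control and no state constraints.

For the variational inequality $Ay+\beta(y)\ni f(x,y,u)$, the adjoint equation in [4, Theorem 7.4] contains a term that is described only as a weak limit of regularized terms. More is known for particular graphs. Lipschitz graphs and obstacles are treated by Barbu [1] and Bonnans and Tiba [5], and the obstacle problem with state constraints by Neitzel and Wachsmuth [23]. Rauls and Wachsmuth [24] describe generalized derivatives of the obstacle problem by capacitary measures. Christof and Meyer [11] found, under structural assumptions on the state, that a jump of $\beta$ produces a surface term in the linearized problem. Christof [10] treats root-type singularities. We know of no formula valid for an arbitrary graph.

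We improve the theorems of [4] in three respects.

1. For every graph, the adjoint operator is $A^\star+\nu-f_y$, where $\nu$ is a nonnegative measure satisfying
$$\nu=\int_{\mathbb R}\frac{\mathcal H^{n-1}|_{\{\bar y=t\}}}{|\nabla\bar y|}\,d\beta(t)\qquad\text{on }\{\nabla \bar y\neq0\}.$$
Dense jumps and Cantor parts are allowed. Nothing is assumed about the level sets of the optimal state $\bar y$, which need not be $C^1$. On the critical set we obtain bounds and a chain rule. An example shows that the state does not in general determine $\nu$ there.
2. The hypothesis $f_y\le0$ is removed, for equations and inequalities alike. The weak principle needs no stability, and the strong one needs it only along a sequence. Without monotonicity the strong principle has a resonant alternative, which cannot be omitted.
3. For equations, under the assumptions of Theorem 3.5, the constraint may be active on the boundary, as happens for $y\ge0$. The usual principle is then satisfied trivially by a boundary Dirac mass. We obtain multipliers for which the cost multiplier and the adjoint state are not both zero.

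The proofs use Ekeland's principle and penalization as in [4], the diffuse perturbations of [8, 28], and a relaxation of the state equation in the spirit of [3, 26]. As in [24], the linearized operators converge to an operator with a capacitary measure. We identify this measure by passing to the limit in the identity $\beta_\lambda'(y)\nabla y=\nabla[\beta_\lambda(y)]$ for smooth approximations $\beta_\lambda$.

Section 2 describes the problem and Section 3 states the principles. Sections 4 and 5 contain the technical results. The weak and strong principles are proved in Sections 6 and 7, and Section 8 treats boundary contact.

## 2. Setting of the problem

Let $\Omega\subset\mathbb R^n$ be bounded and open, with Lipschitz boundary $\Gamma$. Let $Ay=-\sum_{i,j}\partial_j(a_{ij}\partial_iy)$ be uniformly elliptic, with $a_{ij}\in C^{0,1}(\overline\Omega)$ and bilinear form $a$. Inverses of elliptic operators refer to zero Dirichlet data. The state system is
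$$Ay+\beta(y)\ni f(x,y,u)\ \text{ in }\Omega,\qquad y=0\ \text{ on }\Gamma,\tag{2.1}$$
where $\beta$ is a maximal monotone graph in $\mathbb R^2$ with $0\in\operatorname{dom}\beta$. Adding a constant to $\beta$ and $f$, we assume $0\in\beta(0)$.

Let $K\subset\mathbb R^m$ be nonempty and let $g,g_y\in C(\overline\Omega\times\mathbb R)$. The functions $f,L:\Omega\times\mathbb R\times K\to\mathbb R$ are $C^1$ in $y$. We fix $s\in[2,\infty)$ with $s>n/2$, and assume that for each $R$ there are $M_1\in L^s(\Omega)$ and $M_2\in L^1(\Omega)$ with
$$|f|+|f_y|\le M_1(x),\qquad |L|+|L_y|\le M_2(x)\qquad(|y|\le R,\ u\in K).\tag{2.2}$$
No sign is imposed on $f_y$, so a control may have several states or none.

Let $\mathcal K$ be the set of measurable $u:\Omega\to K$ for which $f(\cdot,t,u(\cdot))$ and $L(\cdot,t,u(\cdot))$ are measurable for every $t$. The space $C(\overline\Omega)\times\mathcal K$ is complete for the distance
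$$D((y,u),(y',u'))=\|y-y'\|_\infty+|\{u\ne u'\}|.$$
By dominated convergence, $f$ and $f_y$ define continuous maps from this space to $L^s$, and $L$ and $L_y$ define continuous maps to $L^1$.

For $F\in L^s$ there is a unique $y=SF\in H_0^1$ such that $\zeta=F-Ay\in L^s$ and $\zeta\in\beta(y)$ a.e. For every convex $j\ge0$ with $j(0)=0$,
$$\|\zeta_1-\zeta_2\|_1\le\|F_1-F_2\|_1,\qquad \int j(\zeta)\le\int j(F),\qquad \|y_1-y_2\|_\infty\le C\|F_1-F_2\|_s.\tag{2.3}$$
Moreover, a Hölder norm of $y$ is bounded by $C\|F\|_s$. The constants do not depend on the graph; see [6, 25].

A pair $(y,u)$ is *admissible* if $y=Sf(\cdot,y,u)$. With $\gamma(y)=\max_{\overline\Omega}g(\cdot,y)-\delta$, the control problem is
$$(P_\delta)\qquad\min\ J(y,u)=\int_\Omega L(x,y,u)\,dx,\qquad (y,u)\text{ admissible},\quad\gamma(y)\le0.$$
Throughout, $(\bar y,\bar u)$ is a *local solution*: it solves $(P_\delta)$ within a closed $D$-ball $\mathcal B$ centered at $(\bar y,\bar u)$. We put
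$$\bar J=J(\bar y,\bar u),\qquad\bar\zeta=f(\cdot,\bar y,\bar u)-A\bar y,\qquad Z=\{x\in\overline\Omega:g(x,\bar y(x))=\delta\}.$$

Let $\hat\beta_\lambda$ be the Yosida approximation of $\beta$. Let $\beta_\lambda$ be its convolution with a nonnegative mollifier supported in $[-\lambda^2,\lambda^2]$. Then $0\le\beta_\lambda'\le1/\lambda$ and $|\beta_\lambda-\hat\beta_\lambda|\le\lambda$. We denote by $S_\lambda$ the solution operator associated with $\beta_\lambda$.

**LEMMA 2.1.** (i) *The map $S_\lambda:L^s\to C(\overline\Omega)$ is Fréchet differentiable, with $S_\lambda'(F)=(A+\beta_\lambda'(S_\lambda F))^{-1}$. It takes weakly convergent sequences to uniformly convergent ones. As $\lambda\to0$, $S_\lambda\to S$ uniformly on bounded sets.*

(ii) *Let $\lambda_k\to0$, $F_k\to F$ in $L^s$, $y_k=S_{\lambda_k}F_k$ and $\zeta_k=\beta_{\lambda_k}(y_k)$. Then $y_k\to y=SF$ uniformly and in $H^2_{\rm loc}$, and $\zeta_k\to\zeta=F-Ay$ in $L^2$. If $s>n$, then also $y_k\to y$ in $C^1_{\rm loc}$ and $\zeta_k\to\zeta$ in $L^q$ for some $q>n$, $q\ge2$.*

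*Proof.* Differentiability follows from the implicit function theorem applied to $y=A^{-1}(F-\beta_\lambda(y))$. The continuity assertion follows from the compactness of $L^s\subset H^{-1}$ and the Hölder bound.

Let $(y^\lambda,\zeta^\lambda)$ be the solution for the graph $\hat\beta_\lambda$ and the datum $F$. Since $\zeta^\lambda\in\beta(y^\lambda-\lambda\zeta^\lambda)$, monotonicity gives
$$0\le a(y^\lambda-y,y^\lambda-y)\le\lambda\int(\zeta-\zeta^\lambda)\zeta^\lambda\le\frac\lambda4\|\zeta\|_2^2 .$$
With the Hölder bound, this yields $\|y^\lambda-y\|_\infty\to0$ uniformly for bounded $F$. It also yields $\|\zeta^\lambda\|_2\le\|\zeta\|_2$ and $\zeta^\lambda\rightharpoonup\zeta$, so $\zeta^\lambda\to\zeta$ in $L^2$. Now $S_\lambda F$ solves the equation for $\hat\beta_\lambda$ with a datum that differs from $F$ by at most $\lambda$. Thus (2.3) completes the proof of (i).

In (ii), the same observation and the first estimate in (2.3) give $\zeta_k\to\zeta$ in $L^1$. The second estimate, with $j(t)=((|t|-M)^+)^2$, shows that the $\zeta_k^2$ are uniformly integrable. Hence $\zeta_k\to\zeta$ in $L^2$. As $\zeta_k$ is bounded in $L^s$, the other claims follow from interpolation and interior $H^2$ and $W^{2,s}$ estimates [18]. □

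## 3. The weak and strong principles

Functions in $H^1_{\rm loc}$, including the components of $\nabla\bar y$, are identified with quasi-continuous Borel representatives. "Quasi everywhere" is abbreviated q.e.

A *capacitary measure* is a nonnegative Borel measure on $\Omega$, possibly infinite, that vanishes on sets of zero capacity. Given such a measure $\nu$ and $h\in L^s$, let $G_\nu h$ be the solution $z\in H^1_0\cap L^2(\nu)$ of
$$a(z,v)+\int zv\,d\nu=\int hv\,dx\qquad\forall v\in H^1_0\cap L^2(\nu).$$
Stampacchia's truncation argument gives $\|G_\nu h\|_\infty\le C\|h\|_s$. If $h\ge0$, then $AG_\nu h\le h$ [14]. By Lemma 5.3 below, every point of $\Omega$ is therefore a Lebesgue point of $G_\nu h$ when $h\in L^\infty$. We use the Lebesgue values in $\Omega$ and the value $0$ on $\Gamma$.

Let $d\beta$ be the image under $\beta^{-1}$ of Lebesgue measure on the range of $\beta$. In the interior of $\operatorname{dom}\beta$ it is the Stieltjes measure of $\beta$. Put $\Omega_*=\{\nabla\bar y\ne0\}$ and, with the convention $0\cdot\infty=0$,
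$$\nu_\beta(E)=\int_{\mathbb R}\int_{E\cap\Omega_*\cap\{\bar y=t\}}\frac{d\mathcal H^{n-1}}{|\nabla\bar y|}\,d\beta(t).\tag{3.1}$$
Sets of zero capacity are $\mathcal H^{n-1}$-null, so the choice of representative does not matter.

Let $\Omega_L$ be the open set of points $x$ such that $\beta$ is a Lipschitz function near $\bar y(x)$. Put $\Omega_r=\Omega_L\cup\Omega_*$ if $s>n$, and $\Omega_r=\Omega_L$ otherwise. Let $b_-(x),b_+(x)\in[0,\infty]$ be the lower and upper limits of the slopes of the chords of $\beta$ whose endpoints tend to $(\bar y(x),\bar\zeta(x))$. On $\Omega_L$, the interval $[b_-,b_+]$ is Clarke's gradient of $\beta$ at $\bar y$.

**DEFINITION 3.1.** *A capacitary measure $\nu$ is a linearization of $\beta$ at $\bar y$ if the following hold.*

- **(L1)** *$\nu=\nu_\beta$ on $\Omega_*$.*
- **(L2)** *For every compactly supported $v\in H^1_0\cap L^\infty\cap L^2(\nu)$, the field $v^2\nabla\bar y$ is $\nu$-integrable and $\int v^2\nabla\bar y\,d\nu=-\int\bar\zeta\,\nabla(v^2)\,dx$.*
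- **(L3)** *$\int b_-v^2dx\le\int v^2d\nu$ for every $v\in H^1_0$.*
- **(L4)** *On $\Omega_L$, $\nu=b\,dx$ with $b_-\le b\le b_+$.*

For example, $\beta=\operatorname{sign}$ gives $\nu_\beta=2|\nabla\bar y|^{-1}\mathcal H^{n-1}$ on $\Omega_*\cap\{\bar y=0\}$, the surface term of [11]. Conditions (L1) and (L4) determine $\nu$ completely if $\beta$ is $C^1$ near $\bar y(x)$ for quasi every critical point $x$.

**DEFINITION 3.2.** *Let $\phi(t)$ be the infimum of $J$ over the admissible pairs in $\mathcal B$ with $\gamma(y)\le t$. The problem is stable along a sequence if*
$$\bar r=\liminf_{t\searrow0}\frac{\phi(0)-\phi(t)}{t}<\infty .$$

For a global solution this follows from the strong stability on the right of [4], which bounds the quotient for all small $t$.

We write $H_\alpha(x,y,u,p)=\alpha L(x,y,u)+pf(x,y,u)$. In the statements below, $f_y$, $L_y$ and $g_y$ are evaluated along $(\bar y,\bar u)$.

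**THEOREM 3.3 (Weak principle).** *There exist $\alpha\ge0$, a function $p\in W_0^{1,\sigma}(\Omega)$ for all $\sigma<n/(n-1)$, a finite measure $\mu\ge0$ supported in $Z$, a linearization $\nu$ of $\beta$ at $\bar y$, and a Borel function $\theta:\overline\Omega\to[0,1]$ equal to $1$ on $\Omega_r$, such that*
$$\alpha+\|\mu\|+\|p\|_1>0,\tag{3.2}$$
$$\int ph\,dx=\int(f_yp+\alpha L_y)\,G_\nu h\,dx+\int\theta g_y\,G_\nu h\,d\mu\qquad\forall h\in L^\infty,\tag{3.3}$$
*and, for every $v\in\mathcal K$,*
$$H_\alpha(x,\bar y(x),\bar u(x),p(x))\le H_\alpha(x,\bar y(x),v(x),p(x))\quad\text{a.e. in }\Omega.\tag{3.4}$$
*If $f_y\le0$, then $\alpha+\|\mu\|>0$. If $Z\subset\Omega_r$ and $g_y\ne0$ on $Z$, then $(\alpha,p)\ne(0,0)$.*

Identity (3.3) is the duality formulation, as in [20, 25], of
$$A^\star p+\nu p=f_yp+\alpha L_y+\theta g_y\mu\ \text{ in }\Omega,\qquad p=0\ \text{ on }\Gamma.$$
For $\beta=0$ we have $\nu=0$ and $\theta=1$ in $\Omega$, which gives the usual adjoint equation.

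**THEOREM 3.4 (Strong principle).** *Suppose the problem is stable along a sequence, and let $r>\bar r$. Then the multipliers in Theorem 3.3 can be chosen with $\|\mu\|\le r\alpha$. Consequently, either one can take $\alpha=1$, or (3.3) and (3.4) hold with $\alpha=0$, $\mu=0$ and $p\ne0$. If $f_y\le0$, one can take $\alpha=1$.*

If $Z$ meets $\Gamma$, then (3.2)–(3.4) hold with $\alpha=0$, $p=0$ and a Dirac mass on $Z\cap\Gamma$. The next theorem removes this degeneracy for equations.

**THEOREM 3.5 (Boundary contact).** *Let $\beta=0$, let $\Omega$ be connected, and assume one of the following.*

- **(B1)** *$n\ge3$ and $a_{ij}=a_{ji}$. In this case put $\omega=\min\{1,\mathcal G(\cdot,x_0)\}$, where $\mathcal G$ is the Green function of $A$ and $x_0\in\Omega$.*
- **(B2)** *$\Gamma$ is $C^{1,1}$ and $s>n$. In this case put $\omega=\operatorname{dist}(\cdot,\Gamma)$.*

*Then there exist $\alpha\ge0$, a function $p$ with $\omega p\in L^{s'}$, and a finite measure $\mu\ge0$ supported in $Z$, not all zero, that satisfy (3.4) and*
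$$\int ph\,dx=\int(f_yp+\alpha L_y)z\,dx+\int_{\overline\Omega}g_y\frac z\omega\,d\mu\qquad\forall h\in\omega L^s,\ z=A^{-1}h.\tag{3.5}$$
*Here $z/\omega$ extends continuously to $\overline\Omega$. If $g_y\ne0$ on $Z$, then $(\alpha,p)\ne(0,0)$.*

*One can take $\alpha=1$ if $f_y\le0$, $g_y>0$ on $Z$, and some $v\in\mathcal K$ satisfies $f(\cdot,\bar y,v)<f(\cdot,\bar y,\bar u)$ on a set of positive measure. The same holds with the last two inequalities reversed.*

**REMARK 3.6.** Suppose that the constant controls belong to $\mathcal K$. Under either condition H1 or H2 of [4], inequality (3.4) gives
$$H_\alpha(x,\bar y,\bar u,p)=\min_{v\in K}H_\alpha(x,\bar y,v,p)\quad\text{a.e.}$$
Condition H2 is continuity of $f$ and $L$ in $u$, and a countable dense subset of $K$ then suffices. Condition H1 provides a set of full measure of common Lebesgue points of all $f(\cdot,\bar y,v)$ and $L(\cdot,\bar y,v)$, $v\in K$. At each such point where $p$ and $H_\alpha(\cdot,\bar y,\bar u,p)$ are approximately continuous, (3.4) holds for all constant $v$.

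**REMARK 3.7.** Three restrictions in these statements are necessary.

(a) *The term $\|p\|_1$ in (3.2) and the alternative in Theorem 3.4.* Let $\Omega$ be connected and let $A=-\Delta$, with first eigenpair $(\lambda_1,\varphi_1)$. Take $\beta=0$, $f=\lambda_1y+y^2+u$, $K=\{0,1\}$, $L=g=y$ and $\delta=1$. Testing with $\varphi_1$ shows that $(0,0)$ is the only admissible pair. Hence $\bar r=0$ and $\mu=0$, while (3.3) with $h=\varphi_1$ forces $\alpha=0$.

(b) *The condition $Z\subset\Omega_r$ cannot simply be dropped.* Let $\beta$ be the normal cone of $[0,\infty)$, $f=u$ and $K=\{-1,0,1\}$. For a closed ball $E\subset\Omega$, take $g=y-\operatorname{dist}(x,E)$ and $\delta=0$. Let $L=|u|$ off $E$. On $E$, let $L=1,0,-2$ for $u=-1,0,1$. Feasible states vanish on $E$, so $u\le0$ there and $(0,0)$ is optimal. Inequality (3.4) gives $2\alpha\le p\le\alpha$ on $E$ and $|p|\le\alpha$ elsewhere. Thus $(\alpha,p)=(0,0)$.

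(c) *The state does not determine $\nu$ on the critical set.* Take $\beta(y)=y^+$, $f=u$, $K=[-1,1]$ and an inactive constraint. Let $p_0=-(A^\star)^{-1}1<0$. For any measurable $b$ with $0\le b\le1$, let $L=(bp_0-1)y-p_0u$. Then $J=\int p_0(by-y^+)\ge0$, so $(0,0)$ is optimal. Conditions (3.2)–(3.4) force $\alpha>0$, $p=\alpha p_0$ and $\nu=b\,dx$.

## 4. Approximate multipliers

We use Ekeland's principle [16] in the following form. Let $\Theta$ be continuous and bounded below on a complete metric space. For every $X_0$ and $\varepsilon>0$ there is $X_1$ that minimizes $\Theta+\varepsilon D(\cdot,X_1)$ and satisfies $\Theta(X_1)+\varepsilon D(X_1,X_0)\le\Theta(X_0)$.

Let $\psi:\mathbb R\times C(\overline\Omega)\to\mathbb R$ be convex, Lipschitz and nondecreasing. For any pair $(w,u)$, admissible or not, put $\Psi(w,u)=\psi(J(w,u),g(\cdot,w))$.

**PROPOSITION 4.1.** *Suppose that an admissible pair $X_0$ locally minimizes $\Psi+\varepsilon D(\cdot,X_0)$ among admissible pairs. Then there exist $\lambda\in(0,\varepsilon)$, a pair $(w,u)$ within distance $\varepsilon$ of $X_0$, and*
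$$\kappa\in[0,1],\qquad(\alpha,\mu)\in\kappa\,\partial\psi(J(w,u),g(\cdot,w)),\qquad\eta\in M(\overline\Omega),\qquad\kappa+\|\eta\|=1,$$
*such that $p=S_\lambda'(f(\cdot,w,u))^*\eta\in L^{s'}$ satisfies*
$$\big\|[\alpha L_y(\cdot,w,u)+pf_y(\cdot,w,u)]\,dx+g_y(\cdot,w)\mu-\eta\big\|\le3\varepsilon,\tag{4.1}$$
$$\int[H_\alpha(x,w,v,p)-H_\alpha(x,w,u,p)]\,dx\ge-3\varepsilon|\Omega|\qquad\forall v\in\mathcal K.\tag{4.2}$$

*Proof. Step 1: penalization of the equation.* Put $E(w,u)=Sf(\cdot,w,u)-w$, and define $E_\lambda$ in the same way with $S_\lambda$. Choose a closed ball of radius $\varrho\le\varepsilon$ about $X_0$ on which the assumed minimality holds. On this ball the function
$$\Theta=\max\{\Psi+\varepsilon D(\cdot,X_0)-\Psi(X_0)+\varepsilon\varrho/2,\ \|E\|_\infty\}$$
is positive, and $\Theta(X_0)=\varepsilon\varrho/2$. Ekeland's principle gives a minimizer $X_1$ of $\Theta+\varepsilon D(\cdot,X_1)$ with $D(X_1,X_0)\le\varrho/2$.

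Let $c=\Psi(X_0)-\varepsilon\varrho/2-\varepsilon D(X_1,X_0)$ and $\Phi_0=\max\{\Psi-c,\|E\|_\infty\}$. Then $\Theta\le\Phi_0+\varepsilon D(\cdot,X_1)$, with equality at $X_1$. Hence $X_1$ minimizes $\Phi_0+2\varepsilon D(\cdot,X_1)$, and $\Phi_0(X_1)>0$.

*Step 2: regularization.* By Lemma 2.1, $\Phi_\lambda=\max\{\Psi-c,\|E_\lambda\|_\infty\}$ converges to $\Phi_0$ uniformly on the ball. Apply Ekeland's principle to $\Phi_\lambda+2\varepsilon D(\cdot,X_1)$, starting from $X_1$. We obtain points $X_\lambda\to X_1$ such that $X_\lambda$ minimizes $\Phi_\lambda+3\varepsilon D(\cdot,X_\lambda)$. Fix $\lambda<\varepsilon$ so small that $X_\lambda=(w,u)$ is interior to the ball and $\Phi_\lambda(X_\lambda)>0$.

Write $\Phi_\lambda=\Phi\circ T$, where
$$T(w,u)=(J(w,u),g(\cdot,w),E_\lambda(w,u)),\qquad\Phi(t,b,e)=\max\{\psi(t,b)-c,\|e\|_\infty\}.$$
Put $T_0=T(X_\lambda)$. Since $\Phi(T_0)>0$, every $(\alpha,\mu,\eta)\in\partial\Phi(T_0)$ has the form stated in the proposition.

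*Step 3: variations.* Take $z\in C(\overline\Omega)$, controls $v_1,\dots,v_N\in\mathcal K$, weights $c_i\ge0$ with sum $1$, and a small $t>0$. Using thin parallel slabs, choose disjoint sets $E_1^j,\dots,E_N^j$ whose indicators converge weakly$^*$ to the constants $tc_i$ as $j\to\infty$. Let $u^j=v_i$ on $E_i^j$ and $u^j=u$ elsewhere. Then $\limsup_j|\{u^j\ne u\}|\le t|\Omega|$, and
$$f(\cdot,w+tz,u^j)\rightharpoonup(1-t)f(\cdot,w+tz,u)+t\sum_ic_if(\cdot,w+tz,v_i)\quad\text{in }L^s.$$
The costs converge to the corresponding combination. By Lemma 2.1, $T(w+tz,u^j)$ has a limit $T_t$, and
$$\Phi(T_t)+3\varepsilon t(\|z\|_\infty+|\Omega|)\ge\Phi(T_0).$$

The curve $T_t$ has a right derivative at $0$, by (2.2) and dominated convergence. Dividing by $t$ and letting $t\to0$, we find $(\alpha,\mu,\eta)\in\partial\Phi(T_0)$ such that
$$\int(\alpha L_y+pf_y)z\,dx+\int g_yz\,d\mu-\int z\,d\eta+\sum_ic_i\int[H_\alpha(x,w,v_i,p)-H_\alpha(x,w,u,p)]\,dx+3\varepsilon(\|z\|_\infty+|\Omega|)\ge0.$$
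The left side is affine and weakly$^*$ continuous on the weakly$^*$ compact convex set $\partial\Phi(T_0)$. It is jointly convex in $z$ and the finitely supported probability $\sum c_i\delta_{v_i}$. By Ky Fan's minimax theorem, one element of $\partial\Phi(T_0)$ satisfies the inequality for all these choices. Taking $z=0$ gives (4.2). Taking $v_i=u$ and large multiples of $z$ gives (4.1). □

The proof uses only the continuity, differentiability and convergence of the operators stated in Lemma 2.1(i). It also applies if the controls are required to equal $\bar u$ on a fixed measurable set, with (2.2) assumed only along those controls. We use this in Section 8.

## 5. Linearization of the graph

We begin with a coarea formula. It must hold for singular $d\beta$, so a statement about almost every level is not enough. The $C^1$ approximation in the proof is a case of the Michael–Ziemer theorem [22], obtained here by the maximal function method of [2].

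**LEMMA 5.1.** *Let $X\in(H^1\cap L^\infty)^n$ have compact support in $\Omega$ and vanish q.e. on $\{|\nabla\bar y|<c\}$, where $c>0$. Then $\int|X||\nabla\bar y|\,d\nu_\beta<\infty$ and*
$$-\int\bar\zeta\operatorname{div}X\,dx=\int X\cdot\nabla\bar y\,d\nu_\beta.\tag{5.1}$$

*Proof.* Let $Y_0\in H^2(\mathbb R^n)\cap C_c(\mathbb R^n)$ equal $\bar y$ near $\operatorname{supp}X$. Choose mollifications $Y_j\to Y_0$ with $\|Y_{j+1}-Y_j\|_{H^2}\le4^{-j}$ for $j\ge1$. The maximal operator $\mathcal M$ is bounded on $H^1(\mathbb R^n)$ [19], and smooth functions satisfy [2]
$$|\varphi(x)-\varphi(x')|\le C|x-x'|\big(\mathcal M|\nabla\varphi|(x)+\mathcal M|\nabla\varphi|(x')\big).$$
The functions
$$\Sigma_N=\sum_{j\ge N}2^j\mathcal M|\nabla(Y_{j+1}-Y_j)|$$
are therefore lower semicontinuous and quasi-continuous, and tend to $0$ in $H^1$ and q.e.

On the closed set $C_N=\{\Sigma_N\le1\}$ the gradients $\nabla Y_j$ converge uniformly, and $Y_0-Y_j$ has Lipschitz constant at most $C2^{-j}$ for $j\ge N$. Whitney's extension theorem gives $Y\in C^1(\mathbb R^n)$ with $Y=Y_0$ on $C_N$ and $\nabla Y=\nabla Y_0$ q.e. on $C_N$. These approximations also show that the inner integral in (3.1) is a Borel function of $t$.

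The field $X_N=(1-\Sigma_N)^+X$ vanishes q.e. outside the compact set
$$Q=C_N\cap\operatorname{supp}X\cap\{|\nabla Y|\ge c\}.$$
Since $\int\operatorname{div}X_N=0$, Fubini's theorem gives
$$-\int\bar\zeta\operatorname{div}X_N\,dx=-\int_{\mathbb R}\int_{\{\bar\zeta>\ell\}}\operatorname{div}X_N\,dx\,d\ell .$$
Values $\ell$ outside the range of $\beta$, which is an interval, contribute zero. For all but countably many $\ell$ in the range, $\beta^{-1}(\ell)$ is a single point $t$. Then, up to null sets,
$$\{\bar y>t\}\subset\{\bar\zeta>\ell\}\subset\{\bar y\ge t\}.$$
Near $Q$, the set $\{Y=t\}$ is a $C^1$ hypersurface, and the trace of $X_N$ on it is the quasi-continuous representative. The Gauss–Green formula gives
$$-\int_{\{\bar\zeta>\ell\}}\operatorname{div}X_N=-\int_{\{Y>t\}}\operatorname{div}X_N=\int_{\Omega_*\cap\{\bar y=t\}}X_N\cdot\frac{\nabla\bar y}{|\nabla\bar y|}\,d\mathcal H^{n-1}.$$

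Apply this first to $X'=|X|\nabla\bar y/\max\{|\nabla\bar y|,c\}$, for which the surface integrands are nonnegative. Integrate in $\ell$ and let $N\to\infty$. Since $X'_N\to X'$ in $H^1$, Fatou's lemma proves the integrability assertion. For $X$ itself, integration in $\ell$ and dominated convergence now give (5.1). □

For the rest of this section, let $\lambda_k\to0$ and $F_k\to f(\cdot,\bar y,\bar u)$ in $L^s$. Define $y_k$ and $\zeta_k$ as in Lemma 2.1, and put
$$V_k=\beta'_{\lambda_k}(y_k),\qquad G_k=(A+V_k)^{-1}.$$

**PROPOSITION 5.2.** *There are a subsequence and a linearization $\nu$ of $\beta$ at $\bar y$ such that $G_kh\rightharpoonup G_\nu h$ in $H_0^1$ for every $h\in L^\infty$.*

*Proof. Step 1: compactness.* We may assume $\zeta_k\to\bar\zeta$ a.e. We use the compactness theorem of Dal Maso and Mosco [15]; see [13, 14] for variable coefficients. It gives a subsequence and a capacitary measure $\nu$ such that the functionals $a(v,v)+\int V_kv^2$ on $H_0^1$ $\Gamma$-converge in $L^2$ to $a(v,v)+\int v^2d\nu$. This has two consequences.

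(a) If $v_k\to v$ strongly in $H^1_0$, then $\int v^2d\nu\le\liminf\int V_kv_k^2$.

(b) Every $v\in H_0^1\cap L^2(\nu)$ is the weak $H_0^1$ limit of a sequence with $\limsup\int V_kv_k^2\le\int v^2d\nu$. If $v$ is bounded and compactly supported, truncation and a cutoff make the $v_k$ uniformly bounded with a common compact support.

Since the coefficients are Lipschitz, $A=A_0+\mathbf b\cdot\nabla$, where $A_0$ is the operator with symmetrized coefficients and $\mathbf b\in L^\infty$. Thus $z_k=G_kh$ minimizes
$$a(v,v)+\int V_kv^2-2\int(h-\mathbf b\cdot\nabla z_k)v.$$
The $z_k$ are bounded in $H^1_0$. If $z$ is a weak limit point, the data $h-\mathbf b\cdot\nabla z_k$ converge weakly in $L^2$ along the same subsequence. Hence $z$ minimizes the limit functional with datum $h-\mathbf b\cdot\nabla z$, that is, $z=G_\nu h$.

*Step 2: the chain rule.* Let $v_k\rightharpoonup v$ in $H^1$ be uniformly bounded with a common compact support. Let $B:\mathbb R^n\to\mathbb R^n$ be bounded and Lipschitz. By Lemma 2.1, $v_k^2B(\nabla y_k)\rightharpoonup v^2B(\nabla\bar y)$ in $H^1$, and $\zeta_k\to\bar\zeta$ in $L^2$. Since $V_k\nabla y_k=\nabla\zeta_k$,
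$$\int V_kv_k^2B(\nabla y_k)\cdot\nabla y_k=-\int\zeta_k\operatorname{div}\big(v_k^2B(\nabla y_k)\big)\longrightarrow-\int\bar\zeta\operatorname{div}\big(v^2B(\nabla\bar y)\big).\tag{5.2}$$

Choose a smooth $\rho:\mathbb R^n\to[0,1]$ with $\rho(\xi)=0$ for $|\xi|\le c$ and $\rho(\xi)=1$ for $|\xi|\ge2c$. Put $\rho_k=\rho(\nabla y_k)$ and $\bar\rho=\rho(\nabla\bar y)$. For $B(\xi)=\rho(\xi)^2\xi/|\xi|^2$, formula (5.2) and Lemma 5.1 give
$$\lim\int V_kv_k^2\rho_k^2=\int v^2\bar\rho^2\,d\nu_\beta<\infty.\tag{5.3}$$

*Step 3: proof of (L1).* Use the sequences from (b) in (5.3) and let $c\to0$. We get $\int v^2d\nu_\beta\le\int v^2d\nu$ for all bounded, compactly supported $v\in H^1$. In particular, this holds for $v=\varphi\bar\rho$ with $\varphi\in C_c^\infty(\Omega)$.

On the other hand, $\varphi\rho_k\to\varphi\bar\rho$ strongly in $H^1$, because $y_k\to\bar y$ in $H^2_{\rm loc}$. Property (a) and (5.3) with $v_k=\varphi$ give the reverse inequality. Hence
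$$\int\varphi^2\bar\rho^2d\nu=\int\varphi^2\bar\rho^2d\nu_\beta<\infty\qquad\forall\varphi\in C_c^\infty(\Omega).$$
The Radon measures $\bar\rho^2\nu$ and $\bar\rho^2\nu_\beta$ are therefore equal. Since $c$ is arbitrary, (L1) follows.

*Step 4: proof of (L2).* Take $v_k$ from (b), and let $e_i$ be a coordinate vector. For $B=e_i$, the limit in (5.2) is $-\int\bar\zeta\,\partial_i(v^2)$. For $B=\rho^2e_i$, Lemma 5.1 and (L1) show that it is the absolutely convergent integral $\int v^2\bar\rho^2\partial_i\bar y\,d\nu$. These two limits differ by at most $2c\int v^2d\nu$. The same number bounds $\int v^2(1-\bar\rho^2)|\nabla\bar y|\,d\nu$. Letting $c\to0$ proves (L2).

*Step 5: proof of (L3) and (L4).* The value $V_k(x)$ is an average of $\hat\beta'_{\lambda_k}(t)$ over $|t-y_k(x)|\le\lambda_k^2$. For a.e. $x$, the corresponding points
$$\big(t-\lambda_k\hat\beta_{\lambda_k}(t),\ \hat\beta_{\lambda_k}(t)\big)$$
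of the graph of $\beta$ tend to $(\bar y(x),\bar\zeta(x))$, uniformly in these $t$. A chord of $\beta$ of slope $m$ corresponds to a chord of $\hat\beta_\lambda$ of slope $m/(1+\lambda m)$, read as $1/\lambda$ if $m=\infty$. Hence
$$b_-\le\liminf V_k\le\limsup V_k\le b_+\quad\text{a.e.}$$
Fatou's lemma and (b) give (L3). On compact subsets of $\Omega_L$ the $V_k$ are uniformly bounded, so (a) gives $\int\varphi^2d\nu\le\int b_+\varphi^2$ for $\varphi\in C_c^\infty(\Omega_L)$. Together with (L3), this proves (L4). □

The functions $G_kh$ need not converge uniformly, yet we must integrate them against weakly convergent measures. The following classical property of subsolutions makes this possible.

**LEMMA 5.3.** *Let $v\in H^1(U)\cap L^\infty(U)$ satisfy $Av\le C$ in an open set $U$. Then every $x\in U$ is a Lebesgue point of $v$. If $v_k\rightharpoonup v$ in $H^1(U)$, where the $v_k$ are continuous and $Av_k\le C$, then $\limsup v_k(x_k)\le v(x)$ whenever $x_k\to x$.*

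*Proof.* The case $n=1$ is immediate. In general, put $M(r)=\operatorname{ess\,sup}_{B_r(x)}v$. The weak Harnack inequality [18, Theorem 8.18] bounds the mean of $M(4r)-v$ on $B_{2r}(x)$ by $C(M(4r)-M(r))+o(1)$. Thus $x$ is a Lebesgue point, with value $M(0+)$.

The local maximum estimate [18, Theorem 8.17] gives
$$\sup_{B_r(x)}v_k\le M(2r)+Cr^{-n/2}\|(v_k-M(2r))^+\|_{L^2(B_{2r}(x))}+o(1),$$
where $o(1)\to0$ as $r\to0$, uniformly in $k$. Let $k\to\infty$ and then $r\to0$. □

Every point of $\Omega_r$ lies in a ball $U$ on which, for large $k$,
$$V_k\le\operatorname{div}W_k,\qquad\text{where $W_k$ converges in }L^q(\Omega)^n\text{ for some finite }q>n,\ q\ge2.\tag{5.4}$$
Near a point of $\Omega_L$, take $W_k=Cx_1e_1$. If $s>n$ and the point is in $\Omega_*$, Lemma 2.1 gives $\partial_ey_k\ge c>0$ nearby for some direction $e$. We then take $W_k=\zeta_ke/c$.

The factor $\theta$ in the next result is analogous to the reduced limits of Marcus and Ponce [21].

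**PROPOSITION 5.4.** *Along the subsequence of Proposition 5.2, let $\mu_k\ge0$ converge weakly$^*$ to $\mu$ in $M(\overline\Omega)$. There are a further subsequence and a Borel function $\theta:\overline\Omega\to[0,1]$, equal to $1$ on $\Omega_r$, such that*
$$(G_kh)\,\mu_k\overset{*}{\rightharpoonup}\theta\,(G_\nu h)\,\mu\qquad\forall h\in L^\infty.$$

*Proof.* Kato's inequality gives $A|G_kh|\le|h|$. Also $|G_kh|\le\|h\|_\infty A^{-1}1$, and $A^{-1}1$ is continuous and vanishes on $\Gamma$. By Lemma 5.3,
$$\limsup|G_kh|(x_k)\le|G_\nu h|(x)\qquad\text{whenever }x_k\to x\text{ in }\overline\Omega.$$
Let $U_j$ be the upper semicontinuous envelope of $\sup_{k\ge j}|G_kh|$. The $U_j$ decrease to a function not exceeding $|G_\nu h|$. Applying the portmanteau theorem to $\varphi U_j$ and letting $j\to\infty$, we get
$$\limsup\int\varphi|G_kh|\,d\mu_k\le\int\varphi|G_\nu h|\,d\mu\qquad(0\le\varphi\in C(\overline\Omega)).\tag{5.5}$$

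Put $\tau_k=G_k1$ and $\tau=G_\nu1$. By (5.5), a subsequence of $\tau_k\mu_k$ converges to $\theta\tau\mu$ with $0\le\theta\le1$. Set $\theta=1$ where $\tau=0$.

Fix $h$ and let $z=G_\nu h$. By (5.5), every limit point of $(G_kh)\mu_k$ has the form $m\mu$. Applying (5.5) to $h-t$ gives
$$|m-t\theta\tau|\le|z-t\tau|\qquad\mu\text{-a.e., for all rational }t.$$
Where $\tau>0$, let $t\to z/\tau$ to obtain $m=\theta z$. Where $\tau=0$, the bound $|z|\le\|h\|_\infty\tau$ gives $m=z=0$. The limit point is therefore unique and has the stated form.

It remains to show that $\theta=1$ on $\Omega_r$. Take $U$ and $W_k$ from (5.4). The functions $P_k=A^{-1}\operatorname{div}W_k$ converge in $H^1_0\cap C(\overline\Omega)$ [25]. If $C\ge\sup_k\|\tau_k\|_\infty$, then $A(-\tau_k-CP_k)\le0$ in $U$. Lemma 5.3, applied to these functions and to $\tau_k$, shows that $\tau_k(x_k)\to\tau(x)$ whenever $x_k\to x\in U$. Thus $\tau_k\to\tau$ locally uniformly in $U$, and $\theta=1$ there $\mu$-a.e. We redefine $\theta$ on a $\mu$-null set. □

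## 6. Proof of the weak principle

We pass to the limit once, in a form that serves both principles. Let $\psi$ and $\Psi$ be as in Section 4.

**PROPOSITION 6.1.** *Let $\varepsilon_k\searrow0$, and let $X_k\to(\bar y,\bar u)$ be admissible pairs. Suppose that $X_k$ locally minimizes $\Psi+\varepsilon_kD(\cdot,X_k)$ among admissible pairs. Then there are $\kappa\in[0,1]$, $(\alpha,\mu)\in\kappa\,\partial\psi(\bar J,g(\cdot,\bar y))$, and $p,\nu,\theta$ of the type described in Theorem 3.3, such that (3.3) and (3.4) hold and $\kappa+\|p\|_1>0$. If $\alpha=0$ and $p=0$, then $g_y\mu=0$ on $\Omega_r$.*

*Proof.* Proposition 4.1 provides $\lambda_k$, pairs $(w_k,u_k)\to(\bar y,\bar u)$, and multipliers $\kappa_k,\alpha_k,\mu_k,\eta_k,p_k$. Since $\psi$ is nondecreasing, $\mu_k\ge0$. We apply Section 5 with $F_k=f(\cdot,w_k,u_k)$. By definition,
$$\int p_kh\,dx=\int G_kh\,d\eta_k\qquad\forall h\in L^s.\tag{6.1}$$
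Thus $A^\star p_k+V_kp_k=\eta_k$ in $\Omega$. The estimate $\|p_k\|_{W_0^{1,\sigma}}\le C_\sigma\|\eta_k\|$ holds for $\sigma<n/(n-1)$, independently of $V_k\ge0$ [4, Lemma 2.4].

Along a subsequence, $p_k\rightharpoonup p$ in these spaces, and $p_k\to p$ in $L^{s'}$ because $s>n/2$. We may also assume that $\kappa_k\to\kappa$, $\alpha_k\to\alpha$ and $\mu_k\overset*\rightharpoonup\mu$, and that Propositions 5.2 and 5.4 apply. The subgradient inclusion passes to the limit. By (4.1),
$$1-\kappa_k=\|\eta_k\|\le3\varepsilon_k+C\kappa_k+C\|p_k\|_{s'},$$
so $\kappa$ and $p$ are not both zero.

Now substitute (4.1) into (6.1), with $h\in L^\infty$. The densities $\alpha_kL_y+p_kf_y$, evaluated along $(w_k,u_k)$, converge in $L^1$. The functions $G_kh$ are uniformly bounded and converge in $L^2$, and $g_y(\cdot,w_k)$ converges uniformly. Proposition 5.4 then yields (3.3).

Given $v\in\mathcal K$ and a measurable set $E$, use in (4.2) the control equal to $v$ on $E$ and to $\bar u$ elsewhere. In the limit,
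$$\int_E[H_\alpha(x,\bar y,v,p)-H_\alpha(x,\bar y,\bar u,p)]\,dx\ge0,$$
which proves (3.4).

Finally, suppose that $\alpha=0$ and $p=0$. Then $\eta_k\overset*\rightharpoonup g_y\mu$. Take $U$ and $W_k$ from (5.4), and $\varphi\in C_c^\infty(U)$. Since $q'<n/(n-1)$, we have $|p_k\varphi|\rightharpoonup0$ in $W^{1,q'}$. Consequently
$$\int V_k|p_k\varphi|\le-\int W_k\cdot\nabla|p_k\varphi|\longrightarrow0.$$
By (6.1), $\int\varphi\,d\eta_k=\int p_k(A\varphi+V_k\varphi)\to0$. Hence $g_y\mu=0$ on $U$. □

*Proof of Theorem 3.3.* Take $\psi(t,b)=\max\{t-\bar J,\ \max b-\delta\}$. Then $\Psi\ge0$ on the admissible pairs in $\mathcal B$, and $\Psi(\bar y,\bar u)=0$. Proposition 6.1 applies with $X_k=(\bar y,\bar u)$.

Subgradients of $\psi$ are nonnegative and have total mass one. At $(\bar J,g(\cdot,\bar y))$, small changes of $b$ supported away from $Z$ do not affect $\psi$. Hence $\mu$ is supported in $Z$ and $\alpha+\|\mu\|=\kappa$. This proves (3.2)–(3.4). The last assertion of the theorem follows from the last assertion of Proposition 6.1.

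Suppose now that $c=-f_y\ge0$, $\alpha=0$ and $\mu=0$. By density, (3.3) extends to all $h\in L^s$. Given $h_0\in L^\infty$, let $z=G_{\nu+c\,dx}h_0$ and $h=h_0-cz$. Then $G_\nu h=z$, and (3.3) reduces to $\int ph_0=0$. Thus $p=0$, contradicting (3.2). □

**REMARK 6.2.** The maximum principle gives $|G_k(V_k\operatorname{sign}p_k)|\le1$. By (6.1), $\|V_kp_k\|_1\le1$. The same multipliers therefore satisfy
$$A^\star p+\chi=f_yp+\alpha L_y+g_y\mu$$
in distributions, where the finite measure $\chi$ is a weak$^*$ limit point of $\beta'_{\lambda_k}(y_k)p_k$. This is the form of [4, Theorem 7.4], with a different regularization.

## 7. Proof of the strong principle

In [4], stability makes the penalty $r\gamma^+$ exact. We use instead approximate minimizers of the penalized cost at the scales where stability holds.

*Proof of Theorem 3.4.* Fix $r'\in(\bar r,r)$, and choose $t_k\searrow0$ with $\phi(t_k)\ge\bar J-r't_k$. Take
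$$\psi(t,b)=t+r(\max b-\delta)^+,\qquad\text{so that }\Psi=J+r\gamma^+.$$
The admissible pairs in $\mathcal B$ with $\gamma\le t_k$ form a closed set. On it, $\Psi\ge J\ge\bar J-r't_k$, while $\Psi(\bar y,\bar u)=\bar J$.

Ekeland's principle, with $\varepsilon_k=\sqrt{t_k}$, gives a minimizer $X_k=(y^k,u^k)$ of $\Psi+\varepsilon_kD(\cdot,X_k)$ on this set, such that
$$\Psi(X_k)\le\bar J,\qquad D(X_k,(\bar y,\bar u))\le r'\sqrt{t_k}.$$
It follows that
$$r\gamma(y^k)^+\le\bar J-J(X_k)\le r't_k<rt_k .$$
For large $k$, therefore, $\gamma(y^k)<t_k$ and $X_k$ is interior to $\mathcal B$. Thus $X_k$ is a local minimizer among all admissible pairs, and Proposition 6.1 applies.

Every subgradient of $\psi$ at $(\bar J,g(\cdot,\bar y))$ has first component $1$. Its second component is a nonnegative measure on $Z$ of mass at most $r$. Hence $\alpha=\kappa$ and $\|\mu\|\le r\alpha$. If $\alpha>0$, we divide the multipliers by $\alpha$. Otherwise $\mu=0$ and $p\ne0$, which the proof of Theorem 3.3 excludes when $f_y\le0$. □

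## 8. Pontryagin's principle for constraints active on the boundary

We divide the variations of the state by $\omega$, so that they no longer have to vanish on $\Gamma$.

**LEMMA 8.1.** *Under the assumptions of Theorem 3.5, the operator $Nh=\omega^{-1}A^{-1}(\omega h)$ is compact from $L^s$ to $C(\overline\Omega)$ and has dense range.*

*Proof.* Assume (B1). We use two results for bounded Lipschitz domains. The first is the 3G inequality [12]:
$$\frac{\mathcal G(x,x')\mathcal G(x',x_0)}{\mathcal G(x,x_0)}\le C\big(|x-x'|^{2-n}+|x'-x_0|^{2-n}\big).$$
The second is the Martin representation [7]. As $x\to\xi\in\Gamma$, the ratio $\mathcal G(x,x')/\mathcal G(x,x_0)$ has a limit $M(x',\xi)$. Every nonnegative solution of $Av=0$ equals $\int_\Gamma M(\cdot,\xi)\,dm(\xi)$ for a unique measure $m\ge0$.

The kernel of $N$ is $k(x,x')=\mathcal G(x,x')\omega(x')/\omega(x)$. The 3G inequality and the standard bounds for $\mathcal G$ near its pole give $k(x,x')\le C|x-x'|^{2-n}$. Moreover, $k(\cdot,x')$ extends continuously to $\overline\Omega\setminus\{x'\}$. Since $s'(n-2)<n$, the map $x\mapsto k(x,\cdot)$ is continuous from $\overline\Omega$ to $L^{s'}$. Thus $N$ is compact.

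Let a measure $\eta$ annihilate the range of $N$. The range contains $\varphi/\omega$ for all $\varphi\in C_c^\infty(\Omega)$, so $\eta$ is carried by $\Gamma$. Then $\int_\Gamma M(\cdot,\xi)\,d\eta(\xi)=0$, and uniqueness gives $\eta^+=\eta^-$. Hence the range is dense.

Assume (B2). Then $A^{-1}$ maps $L^s$ onto $W^{2,s}\cap H^1_0$, which embeds compactly in $C^1(\overline\Omega)$. This gives compactness. Since $\omega L^s$ is dense in $L^s$, the closure of the range contains $\varphi\,(A^{-1}1)/\omega$ for all $\varphi\in C^\infty(\overline\Omega)$. By Hopf's lemma, $(A^{-1}1)/\omega>0$ on $\overline\Omega$, so the range is dense. □

*Proof of Theorem 3.5. Step 1: change of unknown.* Write $y=\bar y+\omega w$ and define
$$\tilde f(x,w,u)=\frac{f(x,\bar y+\omega w,u)-f(x,\bar y,\bar u)}{\omega},\qquad\tilde L(x,w,u)=L(x,\bar y+\omega w,u),$$
$$\tilde g(x,w)=w\int_0^1g_y(x,\bar y+t\omega w)\,dt,\qquad b_0=\frac{g(\cdot,\bar y)-\delta}{\omega}\le0.$$
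Let $\mathcal K_k$ consist of the controls equal to $\bar u$ on $\{\omega<1/k\}$. Along these controls the new data satisfy (2.2). The derivatives are $\tilde f_w=f_y$, $\tilde L_w=\omega L_y$ and $\tilde g_w=g_y$, evaluated at $\bar y+\omega w$, so their bounds do not depend on $k$.

If $w=N\tilde f(\cdot,w,u)$, then $(y,u)$ is admissible for (2.1). Moreover, $g(\cdot,y)-\delta=\omega(\tilde g(\cdot,w)+b_0)$ in $\Omega$. Take
$$\psi(t,b)=\max\{t-\bar J,\ \sup_\Omega(b+b_0)\},$$
which is convex, nondecreasing and Lipschitz. The pair $(0,\bar u)$ locally minimizes the corresponding $\Psi$ among the solutions of $w=N\tilde f(\cdot,w,u)$ with $u\in\mathcal K_k$. The elements of $\partial\psi(\bar J,0)$ are nonnegative and have total mass one. Their measure parts are supported in $Z$, because $b_0$ is bounded above by a negative constant away from $Z$.

*Step 2: multipliers.* Apply Proposition 4.1 to the new data, with $S=S_\lambda=N$ and controls in $\mathcal K_k$. Choose $\varepsilon_k\le1/k$ so small that the resulting pair satisfies $\|\tilde f(\cdot,w_k,u_k)\|_s\le1/k$.

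By Lemma 8.1, a subsequence of the adjoint variables $N^*\eta_k$ converges in $L^{s'}$ to some $\tilde p$. As in Proposition 6.1, we obtain $\alpha\ge0$ and $\mu\ge0$ supported in $Z$, with $(\alpha,\mu,\tilde p)\ne0$. Passing to the limit in (4.1) gives
$$\tilde p=N^*\big[(\alpha\omega L_y+\tilde pf_y)\,dx+g_y\mu\big].\tag{8.1}$$
For $p=\tilde p/\omega$, this is (3.5). Passing to the limit in (4.2), for controls in a fixed $\mathcal K_j$, gives (3.4) on $\{\omega\ge1/j\}$, and hence on $\Omega$.

If $\alpha=0$ and $p=0$, then (8.1) and the injectivity of $N^*$ give $g_y\mu=0$. When $g_y\ne0$ on $Z$, this forces $\mu=0$, a contradiction.

*Step 3: qualification.* Let $f_y\le0$ and $g_y>0$ on $Z$; the other sign is symmetric. Suppose that $\alpha=0$. For $0\le h_0\in L^\infty$ with compact support, put $z=(A-f_y)^{-1}h_0$. Then $0\le z\le A^{-1}h_0\le C\omega$, so $Az\in\omega L^s$. Identity (3.5) gives
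$$\int ph_0\,dx=\int g_y\frac z\omega\,d\mu\ge0.\tag{8.2}$$
Thus $p\ge0$. By (3.4) and the assumption on $v$, the function $p$ vanishes on a compact set $E\subset\Omega$ of positive measure.

Let $z_E$ correspond to $h_0=1_E$. It is continuous, and positive in $\Omega$ by the strong maximum principle. By (8.2), $\int g_y(z_E/\omega)\,d\mu=0$. For any other $h_0$, we have $z\le Cz_E$ on $\operatorname{supp}h_0$, and therefore in $\Omega$ by comparison. Now (8.2) yields $p=0$, which contradicts Step 2. Hence $\alpha>0$, and we normalize it to $1$. □
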